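# Small Prediction Sets Against Unions of Many Balls: The Trade-off Between Time and Volume

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction set in $\mathbb R^d$ should capture a prescribed fraction of an unknown distribution with little volume. We ask how closely an efficient algorithm can match the best union of $k$ Euclidean balls, when the distribution is arbitrary and the benchmark must cover an extra fraction $\gamma$. The best published guarantee loses a factor $\exp(d^{1/2+o(1)})$ in volume and treats $k$ and $\gamma$ as constants.

We determine the trade-off between time and volume when $K=k/\gamma$ grows. For every $t\ge1$, time $\mathrm{poly}(K)\,d^{O(t)}$ suffices for the dimension-free ratio $\exp(O(tK^{1/t}))$. A statistical query lower bound shows that the exponent of $d$ is optimal up to a constant factor. We also remove the volume loss entirely, in time $d^{O(\log^3(2K)/\gamma^2)}$. For polynomially many balls and constant slack this is quasi-polynomial, and statistical query algorithms require quasi-polynomial complexity.

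## 1 Introduction

A prediction set is informative only if it is small. If the data had a known density, the smallest set of a given coverage would be a superlevel set of that density. In high dimension this set cannot be learned from few samples, so one competes with the best member of a benchmark class (Polonik, 1997; Scott and Nowak, 2006). Conformal prediction can certify the coverage of a fitted set (Vovk et al., 2005), but does not tell us how to find a small one.

Unions of balls are a basic benchmark for multimodal data, and are used as prediction sets in practice (Wang et al., 2023). They have small VC dimension, so the obstacle is computational. Gao et al. (2025a) give a polynomial-time algorithm that comes within a factor $\exp(d^{1/2+o(1)})$ of the best union of constantly many balls. Their work leaves open whether the loss must grow with $d$, and what can be done with many balls. The second question adds a real difficulty: a ball of probability $\gamma/k$ now matters, and it can hide among the others. How small a set can be found in a given amount of time?

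**From denoising to small sets.** We first construct a set that covers almost all the mass of *every* ball of a given radius. A convex program splits each data point into an estimated center and a residual, and the residuals have Gaussian-sized moments. A point of the ball whose estimated center is wrong must lie in an explicit convex set of negligible volume, which we add to the output. This replaces the distributional assumptions used in robust clustering. It gives ratio $\exp(O(tK^{1/t}))$ in time $\mathrm{poly}(K)d^{O(t)}$ (Theorem 4).

**Removing the volume loss.** Inside the covering set, we majorize the indicator of any union of $k$ balls by a piecewise polynomial of degree polylogarithmic in $k$. A linear program then finds a randomized set, which we round to a deterministic one. Its volume is no larger than that of the best union, with overlaps counted only once (Theorem 7).

**A matching lower bound.** A small amount of contamination can hide all $k$ balls from low-order moments. As a result, the trade-off of Theorem 4 is optimal for statistical query algorithms, even when the slack is constant (Theorem 8).

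### 1.1 Related Work

The origins of the individual techniques are discussed in Appendix A.

**Small sets for arbitrary distributions.** Core-sets give ratio $\exp(\tilde O(d/\log d))$ for one ball (Bădoiu et al., 2002). Gao et al. (2025a) formulate the problem studied here and prove the bound quoted above. They also show that ratio $\exp(d^{1-a})$ is NP-hard for every fixed $a>0$ if the output must itself be a ball. Like theirs, our algorithms are therefore improper. Gao et al. (2025b) treat a single ellipsoid of bounded condition number, with a ratio exponential in $d$.

**Robust clustering.** Higher moments allow one to locate a cluster of mass $\eta$ with error roughly $\eta^{-1/(2t)}$ (Kothari and Steinhardt, 2017; Hopkins and Li, 2018; Diakonikolas et al., 2018). These results assume that the cluster is Gaussian or has certifiably bounded moments. We assume only that it lies in a ball.

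## 2 Covering all heavy balls at once

### 2.1 Setting

Let $D$ be any distribution on $\mathbb R^d$, with $d\ge2$. Define
$$\mathrm{OPT}_k(\delta)=\inf\{\operatorname{vol}(U):\ U\text{ is a union of at most }k\text{ closed balls},\ D(U)\ge\delta\}.$$
The balls may overlap and have different radii. Fix $\delta,\gamma>0$ with $\delta+\gamma\le1$, and put $K=k/\gamma$. A learner is *$\Gamma$-competitive* if, for every $D$, it uses i.i.d. samples to return a set $S$ that satisfies
$$D(S)\ge\delta,\qquad \operatorname{vol}(S)\le\Gamma\cdot\mathrm{OPT}_k(\delta+\gamma)$$
with probability at least $0.9$. Here $\Gamma$ is a ratio of volumes, not of their $d$-th roots. Our time bounds also bound the sample size and the cost of testing membership in $S$.

Write $B(c,R)$ for a closed ball, $\omega_d$ for the volume of the unit ball, and $V=\omega_dd^{d/2}$. We usually rescale so that the balls of interest have radius at most $\sqrt d$. For $s\ge-d$,
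$$\operatorname{vol}B(c,\sqrt{d+s})\le e^{s/2}V. \tag{1}$$
A dimension-free ratio thus requires dimension-free *additive* accuracy in squared distances.

### 2.2 Denoising and covering

Fix an integer $t\ge1$. Consider linear functionals $\tilde{\mathbb E}$ on homogeneous polynomials of degree $2t$ in $v\in\mathbb R^d$, such that $\tilde{\mathbb E}|v|^{2t}=1$ and $\tilde{\mathbb E}h^2\ge0$ for every homogeneous $h$ of degree $t$. Let $\mathcal F_t$ be the set of resulting functions
$$F(r)=\tilde{\mathbb E}\langle r,v\rangle^{2t}.$$
This convex set contains $\langle r,u\rangle^{2t}$ for every unit vector $u$. Linear optimization over it is a semidefinite program of size $d^{O(t)}$.

For $F\in\mathcal F_t$ and $\lambda>0$, define the *score*
$$\Psi(x)=|x|^2-\min_r\{|x-r|^2+\lambda F(r)\}=\max_r\{2\langle x,r\rangle-|r|^2-\lambda F(r)\}. \tag{2}$$
We call the optimizer $r(x)$ the *residual*, and $m(x)=x-r(x)$ the *denoised point*. A *score set* is a translate of a sublevel set of such a $\Psi$.

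**Lemma 1 (Volume and denoising error).** *Every $F\in\mathcal F_t$ is convex, and $0\le F(r)\le|r|^{2t}$. For all $s\in\mathbb R$ and $x,c\in\mathbb R^d$,*
$$\operatorname{vol}\{\Psi\le d-s\}\le V\exp\big((\lambda t^t-s)/2\big), \tag{3}$$
$$|m(x)-c|^2\le|x-c|^2-\Psi(x)+2\langle r(x),c\rangle. \tag{4}$$

To interpret this, take $x\in B(c,\sqrt d)$. If its score is well below $d$, then (3) lets us cover it at almost no cost. Otherwise, (4) says that $m(x)$ is near $c$, unless the residual points toward $c$. A suitable choice of $F$ makes the last event rare for every $c$.

**Lemma 2 (Cover or denoise).** *Let $\nu$ be a distribution on $n$ points of $B(\mu,\sqrt{d+L})$, where $\eta\in(0,1/2]$ and $10^7t\eta^{-1/t}\le L\le18d$. In time $\mathrm{poly}(n,1/\eta)d^{O(t)}$ one can compute a union $Q$ of at most $d^2/\eta$ score sets, and a point $m(x)$ for each support point $x\notin Q$, such that:*

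*(i) $\operatorname{vol}(Q)\le\eta^{-1}e^{-L/400}V$.*

*(ii) If $|c-\mu|^2\le L$, then $\nu\{x\in B(c,\sqrt d)\setminus Q:\ |m(x)-c|^2>L/25\}\le2\eta$.*

*(iii) For every unit vector $u$, $\nu\{x\notin Q:\ |\langle x-m(x),u\rangle|>\sqrt L/100\}\le\eta$.*

Clustering the denoised points and recentering halves $L$. Repeating this gives the following.

**Proposition 3 (Simultaneous cover).** *Let $\nu$ be a distribution on $n$ points, let $\eta\in(0,1/2]$, and put $L_0=10^7t\eta^{-1/t}$. In time $\mathrm{poly}(n,1/\eta)d^{O(t)}$ one can compute*

- *a union $Q$ of $\mathrm{poly}(d/\eta)$ score sets with $\operatorname{vol}(Q)\le\eta V$, and*
- *a union $\Omega$ of at most $2/\eta$ balls of radius $\sqrt{d+L_0}$,*

*such that $\nu\big(B(c,\sqrt d)\setminus(Q\cup\Omega)\big)\le5\eta$ for every $c\in\mathbb R^d$.*

Taking $\eta$ of order $\gamma/k$ handles all $k$ benchmark balls together.

**Theorem 4 (Time–volume trade-off).** *For every integer $t\ge1$, there is an $\exp(O(tK^{1/t}))$-competitive learner running in time $\mathrm{poly}(K)\,d^{O(t)}$. In particular, ratio $(2K)^{O(1)}$ is attainable in time $d^{O(\log(2K))}$.*

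## 3 Exact volume optimality

Throughout, $\varepsilon=c_0\gamma$ for a sufficiently small absolute constant $c_0$.

It remains to select the right part of $\Omega$. On a thin spherical shell, a union of balls is nearly a union of halfspaces. Since $D$ is arbitrary, we need a polynomial that lies above the indicator of this union at every point.

**Lemma 5 (Majorizing a union of halfspaces).** *Let $M\ge1$ and $e^{-M}\le\varepsilon\le1$. Let $\varphi(x)=\max_{j\le J}(\langle c_j,x\rangle-b_j)$, where $J\le e^M$, $|c_j|^2\le M$ and $|b_j|\le M$. There is a polynomial $P$ of degree $O(M^3/\varepsilon^2)$ such that $P\ge\mathbf 1\{\varphi\ge0\}$ everywhere and*
$$\mathbb E_{g\sim\mathcal N(0,I)}\big(P(g)-(1+\varepsilon)\mathbf 1\{\varphi(g)\ge-\varepsilon\}\big)_+\le e^{-M}.$$

Both exponentials matter. The first allows many halfspaces. The second keeps the error negligible even though $\Omega$ is larger than the benchmark by a factor $\mathrm{poly}(K)$.

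**Proposition 6 (A linear space of majorants).** *Let $\Omega$ be a union of balls $B_i=B(\mu_i,\sqrt{d+L_0})$, $1\le i\le N$. Put $M=L_0+2\log(20kN/\varepsilon)$. There is an explicit partition of $\Omega$ into cells of volume at most $\varepsilon V$, and an explicit linear space $\mathcal H$ of functions on $\Omega$, such that:*

*(i) $\mathcal H$ has dimension $d^{O(M^3/\varepsilon^2)}$, contains the constants, and is closed under multiplication by indicators of cells.*

*(ii) For every union $U$ of $k$ balls with $\operatorname{vol}(U)\le V$, some $p\in\mathcal H$ satisfies*
$$p\ge\mathbf 1_U\text{ on }\Omega,\qquad\int_\Omega p\le(1+O(\varepsilon))V,\qquad\int_\Omega(p-2)_+\le\varepsilon V.$$

Algorithm 1 optimizes over this space for one volume budget. The learner tries polynomially many budgets and keeps the smallest that gives enough empirical coverage.

> **Algorithm 1: Covering with a volume budget**
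>
> **Input:** an empirical distribution $\widehat D$ and a budget $v$.
>
> 1. Rescale space so that the volume $(1+\varepsilon)v$ becomes $V$.
> 2. Apply Proposition 3 with $\eta=\varepsilon/k$ and $t=\lceil\log(1/\eta)\rceil$. Let $\nu$ be the restriction of $\widehat D$ to $\Omega\setminus Q$.
> 3. Form the cells and the space $\mathcal H$. Draw a Monte Carlo approximation $\widehat{\operatorname{vol}}$ of Lebesgue measure on $\Omega$.
> 4. Maximize $\int\min(p,1)\,d\nu$ over $p\in\mathcal H$, subject to $\int p_+\,d\widehat{\operatorname{vol}}\le(1-5\varepsilon)V$.
> 5. In each cell, choose a distribution over superlevel sets of $p$. Maximize total expected $\nu$-mass, subject to total expected $\widehat{\operatorname{vol}}$ at most $(1-5\varepsilon)V$. Take a vertex solution, and include any randomized cell in full.
>
> **Output:** the union of $Q$ and the selected sets.

**Theorem 7 (No volume loss).** *There is a $1$-competitive learner running in time $d^{O(\log^3(2K)/\gamma^2)}$.*

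**Remark.** Either learner can be conformalized. Fit $S$ with target coverage $1-\alpha+\gamma/2$ and slack $\gamma/2$. Return it if it contains at least $\lceil(1-\alpha)(n'+1)\rceil$ of $n'$ held-out points, and return $\mathbb R^d$ otherwise. This is split conformal prediction with score $\mathbf 1\{x\notin S\}$, so coverage is at least $1-\alpha$ under exchangeability. For i.i.d. data and $n'$ a large multiple of $\gamma^{-2}$, Hoeffding's inequality shows that a successful fit is retained with probability at least $0.99$.

## 4 A matching lower bound

A statistical query (SQ) algorithm accesses $D$ through expectations of functions with values in $[-1,1]$. Each is answered up to an adversarial error called the tolerance (Kearns, 1998).

**Theorem 8 (Optimality of the trade-off).** *There are absolute constants $c,C>0$ for which the following holds. Let $\gamma\le0.9$, $\delta=\gamma/50$ and $C\le K\le d^{1/10}$. Let $t$ be even, with $2\le t\le c\log K$. Every $\exp(tK^{1/t}/8000)$-competitive SQ learner makes at least $2^{d^c}$ queries or uses tolerance below $d^{-t/10}$.*

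The learner may output any measurable set. The hardness is not caused by a small slack or a small target coverage. For $\gamma=0.9$, the proof gives a union covering $93\%$ of the distribution, while the learner cannot cover even $2\%$ within the allowed volume.

To compare the bounds, let $K^{C'}\le\Gamma\le\exp(K^{1/4})$ for a large constant $C'$, and put $u=\log(\log\Gamma/\log K)$. Use Theorem 4 with $t=\lceil2\log K/u\rceil$, and Theorem 8 with the largest even $t\le\log K/(2u)$. Both give the complexity
$$d^{\,\Theta\left(\log K\,/\,\log(\log\Gamma/\log K)\right)}$$
for ratio $\Gamma$. In particular, every ratio polynomial in $K$, including ratio one, requires SQ complexity $d^{\Omega(\log K)}$.

## 5 Discussion

For unions of balls, the attainable volume ratio is governed by $k/\gamma$ and need not grow with the dimension. Above a fixed polynomial in $k/\gamma$, our upper and lower bounds agree up to a constant in the exponent of $d$. At ratio one and constant slack, they leave that exponent between $\log k$ and $\log^3k$. The lower bound is specific to the SQ model. We have not optimized constants, and the algorithms are not intended as practical procedures.

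## References

- M. Bădoiu, S. Har-Peled, and P. Indyk. Approximate clustering via core-sets. *STOC*, 2002.
- L. Bazzi. Polylogarithmic independence can fool DNF formulas. *SIAM J. Comput.*, 2009.
- S. Bobkov and F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.*, 1999.
- M. Charikar, J. Steinhardt, and G. Valiant. Learning from untrusted data. *STOC*, 2017.
- I. Diakonikolas, P. Gopalan, R. Jaiswal, R. Servedio, and E. Viola. Bounded independence fools halfspaces. *SIAM J. Comput.*, 2010.
- I. Diakonikolas, S. Hopkins, A. Pensia, and S. Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. *STOC*, 2025.
- I. Diakonikolas, D. Kane, L. Ren, and Y. Sun. SQ lower bounds for non-Gaussian component analysis with weaker assumptions. arXiv:2403.04744, 2024.
- I. Diakonikolas, D. Kane, and A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. *STOC*, 2018.
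- A. Dvoretzky, A. Wald, and J. Wolfowitz. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Ann. Math. Statist.*, 1951.
- C. Gao, L. Shan, V. Srinivas, and A. Vijayaraghavan. Computing high-dimensional confidence sets for arbitrary distributions. arXiv:2504.02723, 2025a.
- C. Gao, L. Shan, V. Srinivas, and A. Vijayaraghavan. Learning confidence ellipsoids and applications to robust subspace recovery. arXiv:2512.16875, 2025b.
- P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- S. Hopkins and J. Li. Mixture models, robustness, and sum of squares proofs. *STOC*, 2018.
- M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. *ICML*, 2013.
- A. Kalai, A. Klivans, Y. Mansour, and R. Servedio. Agnostically learning halfspaces. *SIAM J. Comput.*, 2008.
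- V. Kanade and J. Thaler. Distribution-independent reliable learning. *COLT*, 2014.
- M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 1998.
- A. Klivans, R. O'Donnell, and R. Servedio. Learning geometric concepts via Gaussian surface area. *FOCS*, 2008.
- P. Kothari and J. Steinhardt. Better agnostic clustering via relaxed tensor norms. arXiv:1711.07465, 2017.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- W. Polonik. Minimum volume sets and generalized quantile processes. *Stochastic Process. Appl.*, 1997.
- A. Razborov. A simple proof of Bazzi's theorem. *ACM Trans. Comput. Theory*, 2009.
- R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, second edition. Cambridge University Press, 2014.
- C. Scott and R. Nowak. Learning minimum volume sets. *JMLR*, 2006.
- V. Vovk, A. Gammerman, and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.
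- T. Wang and E. Dobriban. Optimal decision-making based on prediction sets. arXiv:2602.00989, 2026.
- Z. Wang, R. Gao, M. Yin, M. Zhou, and D. Blei. Probabilistic conformal prediction using conditional random samples. *AISTATS*, 2023.

## A Additional Related Work and Background

**Denoising by convex programs.** Alternating a convex program with clustering and recentering is due to Charikar et al. (2017). Kothari and Steinhardt (2017) combine this scheme with sum-of-squares tensor norms. The small Gaussian mean of pseudo-moment norms is central to Diakonikolas et al. (2025). Inequality (3) is a volume analogue of the infimum-convolution inequality of Bobkov and Götze (1999). Our addition is to use the dual solution to cover the points that cannot be denoised.

**One-sided polynomials.** Bazzi (2009) and Razborov (2009) turn $L^2$ approximations of disjunctions into one-sided ones. Lemma 5 follows this idea in Gaussian space, where Klivans et al. (2008) studied two-sided approximation of polytopes. Learning by linear programming and thresholding follows Kalai et al. (2008) and, in the one-sided case, Kanade and Thaler (2014).

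**Purification.** Step 5 of Algorithm 1 is a finite version of the purification argument of Dvoretzky et al. (1951). Wang and Dobriban (2026) use a randomized relaxation followed by purification to design prediction sets under a single average constraint.

**Hidden clusters.** Diakonikolas et al. (2018) hide one light Gaussian cluster by matching moments. Our lower bound hides $k$ clusters that together can carry most of the mass.

## B Proofs

**Conventions.** Logarithms are natural and implied constants are absolute. We count arithmetic operations and describe convex programs as solved exactly. Approximate solutions are addressed after the proof of Lemma 2. We use the following published facts.

- **(F1) Urysohn's inequality** (Schneider, 2014). For a nonempty compact convex set $E$, we have $(\operatorname{vol}(E)/\omega_d)^{1/d}\le\mathbb E_\theta\max_{x\in E}\langle x,\theta\rangle$, where $\theta$ is uniform on the unit sphere.
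- **(F2) Hypercontractivity** (O'Donnell, 2014). Under a standard Gaussian, a polynomial of degree $q$ satisfies $\|p\|_4\le3^{q/2}\|p\|_2$. By Hölder's inequality, $\|p\|_2\le3^q\|p\|_1$.
- **(F3) Step approximation** (see Diakonikolas et al., 2010). For $a,\kappa\in(0,1/2)$, some polynomial of degree $O(a^{-1}\log(1/\kappa))$ maps $[-1,1]$ into $[0,1]$ and is within $\kappa$ of $\mathbf 1\{y>0\}$ when $a\le|y|\le1$.
- **(F4) VC bounds** (Goldberg and Jerrum, 1995). Consider a class defined by a first-order formula over the reals with boundedly many quantifier alternations. Its VC dimension is polynomial in the degree and in the numbers of variables, parameters and polynomial inequalities.

**Proof of Lemma 1.** The second derivative of $F$ at $r$ in direction $y$ is
$$2t(2t-1)\,\tilde{\mathbb E}\big(\langle r,v\rangle^{t-1}\langle y,v\rangle\big)^2\ge0,$$
so $F$ is convex. Put $a=|r|^2|v|^2$ and $b=\langle r,v\rangle^2$. The polynomials $a$, $b$ and $a-b$ are sums of squares in $v$. Hence so are $b^t$ and $a^t-b^t=(a-b)\sum_{i<t}a^ib^{t-1-i}$. This gives $0\le F(r)\le|r|^{2t}$. In particular, $\mathcal F_t$ is compact and $r(x)$ is unique.

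Let $y$ be uniform on the sphere of radius $\sqrt d$. Then
$$\mathbb E\langle y,v\rangle^{2t}=\frac{d^t(2t-1)!!}{d(d+2)\cdots(d+2t-2)}|v|^{2t},$$
so $\mathbb EF(y)\le(2t-1)!!\le t^t$. By (2), the set $E=\{\Psi\le d-s\}$ is closed and convex, and each $x\in E$ satisfies
$$\langle x,y\rangle\le d+(\lambda F(y)-s)/2.$$
Thus $E$ is bounded. If it is nonempty, (F1) gives $\operatorname{vol}(E)\le V\big(1+(\lambda t^t-s)/(2d)\big)^d$. This proves (3).

Write $x=m+r$ for the decomposition of $x$. Since $F\ge0$, we have $\Psi(x)\le|x|^2-|m|^2$. Inequality (4) now follows from the identity
$$|x-c|^2=|x|^2-|m|^2+|m-c|^2-2\langle r,c\rangle.\qquad\square$$

**Proof of Lemma 2.** Translate so that $\mu=0$. Put $s=L/100$ and $\lambda=s/(2t^t)$. Start with $Q=\varnothing$, and let $\nu'$ always denote the unnormalized restriction of $\nu$ to the complement of $Q$. Repeat these two steps.

1. Choose $F\in\mathcal F_t$ maximizing the concave function
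$$\Phi(F)=\int\min_r\{|x-r|^2+\lambda F(r)\}\,d\nu'(x).$$
2. If $\nu'\{\Psi\le d-js\}\ge\eta/j^2$ for some integer $j\ge1$, add this score set to $Q$. Otherwise stop.

Since $\Psi\ge0$, only $j\le d$ can occur. There are therefore at most $d^2/\eta$ additions. By (3), an addition with index $j$ has volume at most
$$Ve^{s/4-js/2}\le Ve^{-js/4}\le Ve^{-s/4}/j^2,$$
where we used $s\ge8$. The sum of $\eta/j^2$ over all additions is at most one. This proves (i).

Take $F,\Psi,r,m$ from the last iteration. The stopping rule gives
$$\int(d-\Psi)_+\,d\nu'\le s\Big(1+\eta\sum_{j\ge1}j^{-2}\Big)\le2s.$$
Since $|x|^2\le d+L$ on the support, $\Phi(F)=\int(|x|^2-\Psi)\,d\nu'\le1.02L$.

By the envelope theorem, the derivative of $\Phi$ at $F$ toward $F'\in\mathcal F_t$ is $\lambda\int(F'-F)(r(x))\,d\nu'$. It is nonpositive by optimality. Taking $F'=\langle\cdot,u\rangle^{2t}$ gives
$$\int\langle r(x),u\rangle^{2t}\,d\nu'\le\int F(r(x))\,d\nu'\le\Phi(F)/\lambda\le204\,t^t. \tag{5}$$
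By Markov's inequality, the mass in (iii) is at most $204(10^4t/L)^t\le\eta$.

Finally, let $|c|^2\le L$. Outside $\nu'$-mass $2\eta$, we have both $\Psi(x)>d-L/100$ and $\langle r(x),c\rangle\le L/100$. For such $x\in B(c,\sqrt d)$, inequality (4) gives $|m(x)-c|^2\le3L/100<L/25$. This proves (ii). $\square$

**Remark (Running time and approximate solutions).** The inner minimization is strongly convex, and $|r(x)|\le|x|\le\sqrt{19d}$. Consequently $\Phi$ has a $d^{O(t)}$-Lipschitz gradient on $\mathcal F_t$. The Frank–Wolfe duality-gap bound (Jaggi, 2013) gives the first inequality in (5), up to an additive $1$, after $d^{O(t)}$ approximately solved semidefinite programs.

The proof has room for this error, and for errors $d^{-O(t)}$ in $r(x)$ and $\Psi(x)$. Approximate evaluation of $\Psi$ is accommodated by raising the threshold of each output score set by $2$. This multiplies the bound in (i) by $e$, which the next proof absorbs.

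**Proof of Proposition 3.** Put $L_i=2^iL_0$ and $\eta_i=2^{-i}\eta$. Let $I\ge0$ be minimal with $L_I\ge9d$. For $1\le i\le I$, the pair $(L_i,\eta_i)$ satisfies the hypotheses of Lemma 2.

For $i=I,\dots,0$ we construct a set $W_i$ of support points and a map $\mu_i:W_i\to\mathbb R^d$. The map takes at most $2/\eta_i$ values and satisfies $|x-\mu_i(x)|^2\le d+L_i$. For the analysis, define
$$G_i(c)=\{x\in W_i\cap B(c,\sqrt d):\ |\mu_i(x)-c|^2\le L_i\}.$$

We use the following *greedy assignment*, given finitely many sets $A(z)$ and a threshold $\theta$. While the unassigned part of some $A(z)$ has mass at least $\theta$, assign that part to $z$. This uses at most $1/\theta$ centers, and leaves mass less than $\theta$ unassigned in every $A(z)$.

*Initialization.* Use $A(z)=B(z,2\sqrt d)$ for support points $z$, with threshold $\eta_I$. The assignment defines $W_I$ and $\mu_I$. If $B(c,\sqrt d)$ contains a support point $z$, then it is contained in $A(z)$. Each of its assigned points has its center within $3\sqrt d$ of $c$. Hence
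$$\nu\big(B(c,\sqrt d)\setminus G_I(c)\big)\le\eta_I.$$

*From $i$ to $i-1$.* Apply Lemma 2 to the normalized restriction of $\nu$ to each fiber of $\mu_i$. Let $Q_i$ be the union of all the resulting score sets. For each denoised point $z$, put
$$A(z)=\{x\in W_i\setminus Q_i:\ |m(x)-z|\le2\sqrt{L_i}/5,\ \ |x-z|^2\le d+L_i/2\}.$$
Greedy assignment with threshold $\eta_i$ defines $W_{i-1}$ and $\mu_{i-1}$. It uses at most $1/\eta_i=2/\eta_{i-1}$ centers. We claim that, for every $c$,
$$\nu\big(G_i(c)\setminus(Q_i\cup G_{i-1}(c))\big)\le4\eta_i. \tag{6}$$

Let $G'$ consist of the points of $G_i(c)\setminus Q_i$ with $|m(x)-c|\le\sqrt{L_i}/5$. By Lemma 2(ii), averaged over the fibers, this excludes mass at most $2\eta_i$. If $G'$ is empty, we are done.

Otherwise fix $x_0\in G'$ and let $z=m(x_0)$. Every $x\in G'$ has $|m(x)-z|\le2\sqrt{L_i}/5$. By Lemma 2(iii) in the direction $c-z$, all of $G'$ except mass $\eta_i$ also satisfies
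$$\begin{aligned}|x-z|^2&=|x-c|^2+2\langle x-m(x),c-z\rangle+|m(x)-z|^2-|m(x)-c|^2\\&\le d+L_i/250+4L_i/25.\end{aligned}$$
These points lie in $A(z)$, so all but a further mass $\eta_i$ are assigned. An assigned point of $G'$ has its new center within $3\sqrt{L_i}/5\le\sqrt{L_{i-1}}$ of $c$. This proves (6).

*Conclusion.* Let $Q=\bigcup_iQ_i$, and let $\Omega$ be the union of the balls of radius $\sqrt{d+L_0}$ about the values of $\mu_0$. The uncovered mass of any $B(c,\sqrt d)$ is at most $\eta_I+4\sum_{i\ge1}\eta_i\le5\eta$. Since $L_i\ge10^7\log(1/\eta_i)$,
$$\operatorname{vol}(Q_i)\le2\eta_i^{-2}e^{-L_i/400}V\le\eta_iV.$$
Summing gives $\operatorname{vol}(Q)\le\eta V$. The bounds on time and on the number of sets follow from $1/\eta_i\le d/\eta$. $\square$

**Proof of Theorem 4.** We verify the hypotheses of Lemma 9 in Appendix B.1. Given a budget $v$, rescale so that $(1+\varepsilon)v$ becomes $V$. Apply Proposition 3 to $\widehat D$ with $\eta=\varepsilon/k$, and return $Q\cup\Omega$. By (1), its volume is at most
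$$\big(\eta+2\eta^{-1}e^{L_0/2}\big)V=\exp(O(tK^{1/t}))\,V.$$
Every ball in a union of volume at most $V$ has radius at most $\sqrt d$. We therefore miss at most $5k\eta\le\gamma/2$ of the union's empirical mass.

By (2), membership in a score set is one universally quantified polynomial inequality with $d^{O(t)}$ parameters. By (F4), the output class has VC dimension $\mathrm{poly}(K)d^{O(t)}$. $\square$

**Proof of Lemma 5.** Write $\ell_j(x)=\langle c_j,x\rangle-b_j$ and $\kappa=e^{-10M}$. Put $T=AM^2/\varepsilon$, where $A$ is a large absolute constant.

*A polynomial that detects the union.* By (F3), there is a polynomial $s$ of degree $O(TM/\varepsilon)$ that maps $[-2T,2T]$ into $[0,1]$, is at most $\kappa/4$ on $[-2T,-\varepsilon/3]$, and is at least $1-\kappa/4$ on $[0,2T]$. Set
$$z(y)=\tfrac32s(y)^2+\big(y/(2T)\big)^{2\lceil10M\rceil},\qquad Z(x)=\sum_jz(\ell_j(x)).$$
Then $z\ge\mathbf 1_{[0,\infty)}$ on $\mathbb R$, so $Z\ge\mathbf 1\{\varphi\ge0\}$. Also, $z\le2$ on $[-T,T]$ and $z\le\kappa$ on $[-T,-\varepsilon/3]$.

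The degree of $z$ is $q_2=O(AM^3/\varepsilon^2)$. Chebyshev's growth bound for polynomials gives $z(y)\le2\max(1,2|y|/T)^{q_2}$. For large $A$, we have $\|\ell_j\|_{4q_2}\le M+\sqrt{4q_2M}\le T/2$. Hence $\|Z\|_4\le4e^M$.

*A polynomial that corrects for overlaps.* Let $\sigma=\varepsilon/(60M)$ and $\rho=\sqrt{1-\sigma^2}$. For a standard Gaussian $h$, define
$$w_*(x)=\Pr\{\varphi(\rho x+\sigma h)<-2\varepsilon/3\}.$$
We have $\ell_j(\rho x+\sigma h)=\rho\ell_j(x)-(1-\rho)b_j+\sigma\langle c_j,h\rangle$. The middle term has absolute value at most $\varepsilon/12$. So does the last term, for all $j$, except with probability $2e^{M-12.5M}\le\kappa$. Therefore
$$w_*\le\kappa\ \text{ on }\{\varphi\ge-\varepsilon/3\},\qquad w_*\ge1-\kappa\ \text{ on }\{\varphi<-\varepsilon\}. \tag{7}$$
Let $w$ be the Hermite truncation of $w_*$ at degree $q_1=\lceil20M/\sigma^2\rceil$, and put $\Delta=w-w_*$. Gaussian smoothing multiplies the degree-$i$ Hermite component by $\rho^i$. Thus $\|\Delta\|_2\le\rho^{q_1}\le\kappa$ and $\|w\|_2\le1$.

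*The majorant.* Define
$$P=(1+\varepsilon)(1-w)^2+(1+1/\varepsilon)\,w^2Z.$$
This polynomial is nonnegative and has the required degree. Wherever $Z\ge1$, Cauchy–Schwarz gives $P\ge((1-w)+w)^2=1$, whatever the value of $w$.

By (7), $(1-w)^2\le\mathbf 1\{\varphi\ge-\varepsilon\}+\kappa+2|\Delta|+\Delta^2$. The first term of $P$ therefore contributes at most $8\kappa$ to the expectation in the lemma.

Let $\mathcal E$ be the event that $|\ell_j(g)|\le T$ for all $j$. On this event $Z\le2e^M$, and either $w_*\le\kappa$ or $Z\le e^M\kappa$. Using $w^2\le2w_*^2+2\Delta^2$, we obtain $\mathbb E[w^2Z\mathbf 1_{\mathcal E}]\le8e^M\kappa$.

On the complement, Hölder's inequality and (F2) give
$$\mathbb E[w^2Z\mathbf 1_{\mathcal E^c}]\le\|w\|_4^2\,\|Z\|_4\Pr(\mathcal E^c)^{1/4}\le3^{q_1}\cdot4e^M\big(2e^{M-T^2/(8M)}\big)^{1/4}.$$
This is at most $\kappa$ for large $A$, because $T^2/M=A^2M^3/\varepsilon^2$ while $q_1=O(M^3/\varepsilon^2)$ does not depend on $A$. The total is at most $8\kappa+18e^{2M}\kappa\le e^{-M}$. $\square$

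**Proof of Proposition 6.** Let $q=\lceil C_1M^3/\varepsilon^2\rceil$ for a large absolute constant $C_1$. We use Lemma 10 in Appendix B.1 to control enlargements of a union.

**Case 1: $d\le q$.** Put $R_0=\sqrt d(\varepsilon/k)^{1/d}$. Partition $\Omega$ by a grid of cubes of diameter $\varepsilon R_0/d$, and let $\mathcal H$ consist of the functions constant on cells. Each cell has volume at most $\varepsilon V$. The number of cells is at most
$$(Nk/\varepsilon)\big(4d\sqrt{d+M}/\varepsilon\big)^d=d^{O(q)}.$$
For the last bound, $d\log(M/\varepsilon)$ is at most $q\log d$ if $d\ge M/\varepsilon$, and at most $q$ otherwise.

Raise every radius of $U$ to at least $R_0$. This adds volume at most $\varepsilon V$. Let $p$ be the indicator of the cells meeting the resulting union. Lemma 10 gives $\int p\le e^\varepsilon(1+\varepsilon)V$.

**Case 2: $d>q$.** Divide each $B_i$ into the core $\{|x-\mu_i|^2\le d-M\}$ and $O(Me^M/\varepsilon)$ shells, on each of which $|x-\mu_i|^2$ varies by at most $\varepsilon e^{-M}$. The cells are these pieces with $B_1,\dots,B_{i-1}$ removed.

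The cores have total volume at most $Ne^{-M/2}V\le\varepsilon V$. Each shell also has volume at most $\varepsilon V$, since $u\mapsto V(u/d)^{d/2}$ has derivative at most $Ve^{L_0/2}$ for $u\le d+L_0$.

Functions in $\mathcal H$ are constant on each core cell. On each shell cell they are polynomials of degree at most $q$ in $(x-\mu_i)/|x-\mu_i|$. This gives (i). We prove (ii) in three steps.

*Bringing the centers close.* Raise every squared radius of $U$ to at least $d-M$. Suppose a ball of $U$ has center $c$ with $|c-\mu_i|^2>8M$. Put $a=4M/|c-\mu_i|^2<1/2$ and $c'=\mu_i+a(c-\mu_i)$. Then $|c'-\mu_i|^2\le2M$, and each $x\in B_i\cap B(c,\sqrt d)$ satisfies
$$|x-c'|^2=(1-a)|x-\mu_i|^2+a|x-c|^2-a(1-a)|c-\mu_i|^2\le d-M.$$
Add $B(c',\sqrt{d-M})$ for each such pair. The resulting union $U'$ has at most $k(N+1)$ balls, with squared radii in $[d-M,d]$. By (1), its volume is at most $(1+\varepsilon)V$. Every point of $U\cap B_i$ lies in a ball of $U'$ centered within $\sqrt{8M}$ of $\mu_i$.

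Let $U^+$ be obtained by adding $7\varepsilon$ to each squared radius of $U'$. Since $d-M\ge d/2$, Lemma 10 gives $\operatorname{vol}(U^+)\le e^{7\varepsilon}(1+\varepsilon)V$.

*Reducing to halfspaces.* Fix a shell of $B_i$ with inner squared radius $u$, and translate so that $\mu_i=0$. Let $B(c_j,R_j)$ be the balls of $U'$ with $|c_j|^2\le8M$. If there are none, take $p=0$ on this cell. Otherwise put
$$b_j=(u+|c_j|^2-R_j^2)/2,\qquad\varphi(x)=\max_j(\langle c_j,x\rangle-b_j).$$
Then $|b_j|\le5M$. Expanding $|x-c_j|^2$ shows that, on the shell,
$$x\in U\implies\varphi(x)\ge0,\qquad\varphi(x)\ge-3\varepsilon\implies x\in U^+. \tag{8}$$
Apply Lemma 5 to $\varphi+\varepsilon$, with parameter $8M$. We get a polynomial $P\ge\mathbf 1\{\varphi\ge-\varepsilon\}$ of degree at most $q$. Its excess $\xi=(P-(1+\varepsilon)\mathbf 1\{\varphi\ge-2\varepsilon\})_+$ has Gaussian mean at most $e^{-8M}$.

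*Passing from the Gaussian to the shell.* Let $\chi$ be distributed as the norm of a standard Gaussian vector, and set $g=\chi x/|x|$. Define
$$p(x)=(1+\varepsilon)\,\mathbb E_\chi P(g).$$
This is a polynomial in $x/|x|$ of degree at most $q$.

With probability at least $1-2e^{-M}$, we have $|\chi-\sqrt d|\le2\sqrt M$. Since $d>q$, both $\chi/|x|$ and its reciprocal are then within $\varepsilon/(10M)$ of one. Because $|b_j|\le5M$, on this event
$$\varphi(x)\ge0\implies\varphi(g)\ge-\varepsilon,\qquad\varphi(g)\ge-2\varepsilon\implies\varphi(x)\ge-3\varepsilon.$$
With (8), the first implication gives $p\ge(1+\varepsilon)(1-2e^{-M})\ge1$ on the part of $U$ in the shell. The second gives
$$0\le p\le(1+\varepsilon)^2\mathbf 1_{U^+}+\zeta,\qquad\zeta(x)=2\,\mathbb E_\chi\xi(g)+8e^{-M}.$$

If $x$ is uniform on the full shell, then $g$ is standard Gaussian. So $\zeta$ has average at most $10e^{-M}$ on the shell. Its integrals over all shells sum to at most $10Ne^{L_0/2-M}V\le\varepsilon V$.

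Take $p=1$ on the cores. Since the cells are disjoint,
$$\int_\Omega p\le(1+\varepsilon)^2\operatorname{vol}(U^+)+2\varepsilon V,\qquad\int_\Omega(p-2)_+\le\varepsilon V.\qquad\square$$

**Proof of Theorem 7.** We check that Algorithm 1 satisfies Lemma 9 with $\Gamma=1$. If $\Omega$ is empty, it returns $Q$ and Proposition 3 suffices. Otherwise $N=O(K)$ and $L_0,M=O(\log(2K))$, so
$$\dim\mathcal H=d^{O(\log^3(2K)/\gamma^2)}.$$
By (F4), the VC dimension of the output class obeys a bound of the same form. This includes the freedom to choose the centers and the scale.

*The reference measure.* Draw $n'$ independent pairs $(i,y)$, with $i$ uniform in $\{1,\dots,N\}$ and $y$ uniform in $B_i$. Give $y$ weight $N\operatorname{vol}(B_1)/n'$ if it lies in no earlier ball, and weight zero otherwise. This defines an unbiased estimate $\widehat{\operatorname{vol}}$ of Lebesgue measure on $\Omega$.

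We have $N\operatorname{vol}(B_1)\le\mathrm{poly}(K)V$. The sets $\{f>0\}$ with $f\in\mathcal H$ have VC dimension at most $\dim\mathcal H$. Thus $n'=\mathrm{poly}(K,\dim\mathcal H,n)$ ensures that, with probability $0.99$ and in every call, all their volumes are estimated within $\varepsilon V$. These sets include the cells and the set selected in Step 5.

*Rounding.* Step 4 is a linear program. So is Step 5, since only finitely many superlevel sets differ on the two samples. For $u$ uniform on $[0,1]$,
$$\min(p(x),1)\le\Pr\{p(x)>u\}\le p(x)_+.$$
A uniform threshold is therefore feasible in Step 5, and the value of Step 5 is at least that of Step 4.

Apart from nonnegativity, Step 5 has one constraint per cell and one budget constraint. A vertex thus has at most one more positive variable than there are cells, so at most one cell is randomized. Including that cell in full does not decrease coverage, and adds at most $2\varepsilon V$ to the estimated volume.

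The selected set has true volume at most $(1-2\varepsilon)V$. Adding $Q$ gives at most $(1-\varepsilon)V\le V/(1+\varepsilon)$, which is the rescaled budget.

*Coverage.* Fix a union $U$ of $k$ balls with volume at most $V$, and take $p_U$ from Proposition 6. Apply Hoeffding's inequality to $\min(p_U,2)$ and Markov's inequality to $(p_U-2)_+$. With probability at least $0.98$,
$$\int p_U\,d\widehat{\operatorname{vol}}\le(1+O(\varepsilon))V.$$
Then $(1-O(\varepsilon))p_U$ is feasible in Step 4, with value at least $\nu(U)-O(\varepsilon)$. The output has empirical mass at least
$$\widehat D(Q)+\widehat D\big((U\cap\Omega)\setminus Q\big)-O(\varepsilon)\ge\widehat D(U)-5k\eta-O(\varepsilon).$$
This is at least $\widehat D(U)-\gamma/2$ when $c_0$ is small. $\square$

**Proof of Theorem 8.** We use Proposition 3.1 of Diakonikolas et al. (2024), with their parameters $\lambda=1/5$, $c=1/20$ and $\nu=0$:

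> Let $d$ be large, $t$ even, and $k,t\le d^{1/10}$. Let a distribution $A$ on $\mathbb R^k$ match the standard Gaussian moments up to degree $t$. For a uniformly random orthonormal frame $H=(h_1,\dots,h_k)$ in $\mathbb R^d$, let $P_H$ have law $A$ in these coordinates and an independent standard Gaussian on their orthogonal complement. For each fixed $f:\mathbb R^d\to[-1,1]$, with probability at least $1-2^{-d^{\Omega(1)}}$,
> $$|\mathbb E_{P_H}f-\mathbb E_{\mathcal N(0,I)}f|\le\big((t+k)/2\big)^{t/2}d^{-3t/20}\le d^{-t/10}.$$

Put $L=tK^{1/t}/500$ and $w=1.05\gamma\le0.945$. The function $t\mapsto tK^{1/t}$ decreases for $t\le\log K$. For small $c$ and large $C$, we therefore have $\max\{t,17\log(100K)\}\le L\le d^{1/20}$.

*Matching moments.* Let $\mathcal N$ be the standard Gaussian on $\mathbb R^k$, and let
$$A_0=\frac1k\sum_{j=1}^k\mathcal N(\sqrt L\,e_j,I).$$
On polynomials of degree at most $t$, define $\Lambda(p)=\mathbb E_{A_0}p-\mathbb E_{\mathcal N}p$. On the normalized Hermite polynomial of degree $s\ge1$ in a single coordinate, $\Lambda$ equals $L^{s/2}/(k\sqrt{s!})$. It vanishes on every other element of the Hermite basis. Its $L^2$ dual norm $\beta$ therefore satisfies
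$$\beta^2=\frac1k\sum_{s=1}^t\frac{L^s}{s!}\le\frac{(eL/t)^t}{k}.$$

By (F2), $|\Lambda(p)|\le3^t\beta\|p\|_1$. The Hahn–Banach theorem gives a function $\psi$ with $\|\psi\|_\infty\le3^t\beta$ and $\mathbb E_{\mathcal N}[\psi p]=\Lambda(p)$ for all such $p$. Moreover,
$$(w3^t\beta)^2\le\frac{w^2}{\gamma}\Big(\frac{9e}{500}\Big)^t\le0.05^2\le(1-w)^2.$$
Hence $A=wA_0+(1-w-w\psi)\mathcal N$ is a nonnegative measure. It agrees with $\mathcal N$ on all polynomials of degree at most $t$. In particular, it is a probability measure.

*The hard distributions.* Let $R$ be distributed as the norm of a uniform point of $B(0,\sqrt d)$, independently of $g$. Put $X=Rg/|g|$. If $g$ is standard Gaussian, the law $D_0$ of $X$ is uniform on this ball. Let $D_H$ be the law of $X$ when $g\sim P_H$.

The measure $P_H$ contains each $\mathcal N(\sqrt Lh_j,I_d)$ with weight $w/k$. Under this component, with probability at least $0.99$, we have $\langle g,h_j\rangle\ge0.9\sqrt L$ and $R/|g|\ge0.9$. Then $\langle X,h_j\rangle\ge\sqrt L/2$, so
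$$\big|X-\tfrac12\sqrt L\,h_j\big|^2\le d-L/4.$$
These $k$ balls have $D_H$-mass at least $0.99w\ge\delta+\gamma$. By (1),
$$\mathrm{OPT}_k(\delta+\gamma)\le ke^{-L/8}V. \tag{9}$$

*Indistinguishability.* Suppose a learner makes fewer than $2^{d^c}$ queries, each of tolerance at least $\tau=d^{-t/10}$. Run it with every query answered by its expectation under $D_0$. Its queries and its output $S$ are then independent of $H$.

Averaging over $R$ turns a bounded function of $X$ into a bounded function of $g$. Apply the quoted result to all the queries and to $\mathbf 1_S$. With probability at least $0.9$, every answer is valid for $D_H$, and $|D_H(S)-D_0(S)|\le\tau\le\delta/2$.

Consider the oracle for $D_H$ that gives the $D_0$ answer whenever it is valid. A competitive learner must succeed against this oracle, so its success and the preceding event occur together with positive probability. On their intersection, $D_0(S)\ge\delta/2$, and so $\operatorname{vol}(S)\ge\gamma V/100$. By (9), its ratio is at least
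$$\frac{e^{L/8}}{100K}>e^{L/16}=\exp(tK^{1/t}/8000),$$
a contradiction. $\square$

### B.1 Proofs of Auxiliary Lemmas

**Lemma 9 (From budgets to learning).** *Suppose a routine takes an empirical distribution $\widehat D$ and $v>0$, and returns a set $S_v$ in a fixed class of VC dimension $h$. Suppose that:*

*(a) With probability at least $0.98$, all calls satisfy $\operatorname{vol}(S_v)\le\Gamma v$.*

*(b) For any union $U$ of $k$ balls with $\operatorname{vol}(U)\le(1+\varepsilon)v$, fixed before the call, $\widehat D(S_v)\ge\widehat D(U)-\gamma/2$ with probability at least $0.95$.*

*Then $n=\mathrm{poly}(h,d,K)$ samples and $\mathrm{poly}(n)$ calls give a $\Gamma$-competitive learner.*

**Proof of Lemma 9.** By VC uniform convergence, with probability $0.99$ the measures $D$ and $\widehat D$ differ by at most $\gamma/4$ on the output class and on unions of $k$ balls. Work on this event. Let $\hat v$ be the infimum volume of a union of $k$ balls with empirical mass at least $\delta+3\gamma/4$. Then $\hat v\le\mathrm{OPT}_k(\delta+\gamma)$.

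If the $k$ most frequent sample points carry this much mass, return them. They have volume zero and true mass at least $\delta$.

Otherwise, let $\rho>0$ be the least distance between sample points for which $k$ balls of radius $\rho$, centered at sample points, carry this mass. Any feasible union has a ball of radius at least $\rho/2$. Indeed, the largest distance between two sample points in a common ball of that union also qualifies in the definition of $\rho$. Thus
$$\omega_d(\rho/2)^d\le\hat v\le k\omega_d\rho^d.$$

Run the routine on all budgets $v=\omega_d(\rho'/2)^d(1+\varepsilon/2)^j$, where $\rho'$ is a positive distance between sample points and $1\le(1+\varepsilon/2)^j\le2^dk$. One of these satisfies $v\le\hat v<(1+\varepsilon/2)v$. By (b), its output has empirical mass at least $\delta+\gamma/4$.

Return the output of the smallest budget that reaches this empirical mass. It has true mass at least $\delta$ and, by (a), volume at most $\Gamma\hat v$. The total failure probability is below $0.1$. $\square$

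**Lemma 10 (Enlarging a union).** *If $U$ is a finite union of balls with radii at least $R_0>0$, then for every $h\ge0$,*
$$\operatorname{vol}(U+B(0,h))\le(1+h/R_0)^d\operatorname{vol}(U).$$

**Proof of Lemma 10.** We use the standard Voronoi argument. Write $U=\bigcup_jB(c_j,R_j)$. Assign each $x$ to the smallest index minimizing $|x-c_j|-R_j$, and let $E_j$ be the set assigned to $j$.

Moving from $x\in E_j$ toward $c_j$ decreases this quantity for $j$ at unit rate, and decreases the others at no greater rate. The segment therefore stays in $E_j$. Consequently, contraction about $c_j$ by the factor $R_j/(R_j+h)$ maps $E_j\cap B(c_j,R_j+h)$ into $E_j\cap B(c_j,R_j)$. The first sets partition $U+B(0,h)$, and the second partition $U$. Summing their volumes proves the claim. $\square$
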